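# How Many Movers Does a Mover Design Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hull (2018) estimates mover average treatment effects by chaining covariate-adjusted difference-in-difference comparisons. I ask how many movers any approach requires when the number of treatments $J$ is large. Effects and trends are $s$-smooth functions of $d$ continuous covariates, all origin-destination routes are comparably likely at every covariate value, and the sample size is polynomial in $J$. Estimators are judged by worst-case error conditional on the realized moves and covariates. With $n$ movers per treatment, I show that the minimax error is of order $\min\{1,\ n^{-1/2}+n^{-s/d}(\log J)^{\max(1,s/2)}\}$. It therefore vanishes if and only if $n/(\log J)^{d/\min(s,2)}\to\infty$, a threshold that no smoothness beyond two derivatives can lower. Normalized weighting estimators on chains of at most $\ell$ links instead need $n/J^{1/\ell}\to\infty$. For $s>2$, concentrating the same number of movers on a sparse expander network can restore consistency below the threshold.

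## 1 Introduction

Studies of firms, places and physicians often compare thousands of treatments using the individuals who move between them (e.g. Abowd et al., 1999). Hull (2018) gives such comparisons a quasi-experimental basis while letting effects and trends vary flexibly with covariates. His estimators reweight the movers on each origin-destination route to a common covariate distribution, and add the resulting difference-in-differences along a chain of routes. In many applications, however, a typical route has one mover or none. There is then nothing to reweight, and it is unclear whether flexible adjustment remains possible.

This paper determines how far such estimators can be improved. I consider $J$ treatments, $n$ movers per treatment, and effects and trends in a Hölder ball of order $s$ in $d$ covariates. Mobility is diffuse, in that all routes are comparably likely at every covariate value, and $n$ is at most polynomial in $J$. Error is measured in the worst case over the ball, conditional on the realized design. Normalized weighting estimators on chains of at most $\ell$ links then need $n\gg J^{1/\ell}$ to be consistent. The best estimator needs only

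$$n\gg(\log J)^{d/\min(s,2)},$$

and no estimator can do with less, however many stayers are observed. The threshold follows from matching upper and lower bounds on the minimax error.

Two features of the result may be unexpected. First, the threshold stops improving at two derivatives. Second, richer mobility can hurt. When $s>2$ there are sample sizes at which consistent estimation is impossible under diffuse mobility but possible when each treatment is served by a bounded number of routes.

The closest earlier work is Armstrong and Kolesár (2021), whose conditional criterion I adopt. For a binary unconfounded treatment they prove a lower bound of order $n^{-s/d}$, and show that matching is optimal under Lipschitz smoothness (see also Abadie and Imbens, 2006). The additional power of $\log J$ found here arises because treatments must be compared through other treatments. Kramer et al. (2026) study many treatments under unconfoundedness, where no such chaining is needed. Cytrynbaum (2026) finds that matched-pair experiments cannot exploit smoothness beyond the Lipschitz order. His limit concerns one class of procedures, whereas the threshold here binds every estimator.

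The analysis also relates to work on network structure in fixed effect models. Jochmans and Weidner (2019) and Kline et al. (2020) condition on the network and study precision in linear models. Kline (2024), Huang et al. (2026) and Kwon and Pecenco (2026) examine what can be learned when additivity or exogenous mobility fails. Here the identifying assumptions hold exactly, and the difficulty is adjusting for the covariates that make them hold. In the ranking literature, Araya et al. (2022) give mean squared error guarantees for scores that vary smoothly over time. I know of no earlier sharp rate, jointly in $n$ and $J$, for the present problem.

Section 2 sets out the model and evaluates short chains. Section 3 gives the minimax rate and the comparison with concentrated mobility, and Section 4 summarizes. Proofs are in the appendix.

## 2 Evaluating Chain Estimators

### 2.1 Model and Assumptions

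Individual $i$ has covariates $X_i\in[0,1]^d$ and selects treatments $J_{i0},J_{i1}\in\{0,\dots,J-1\}$ in two periods. There are $N=nJ$ movers, for whom $J_{i0}\ne J_{i1}$, and any number of stayers. The *design* $\mathcal D$ collects all treatment choices and covariates. Potential outcomes under treatment $k$ are

$$Y_{i0}^k=\alpha_i+a_k(X_i),\qquad Y_{i1}^{k}=\alpha_i+b_k(X_i)+\epsilon_i,$$

where the $\alpha_i$ are unrestricted and the $\epsilon_i$ are independent standard normals given $\mathcal D$. This is a case of Hull's partially separable model. It satisfies his parallel trends, effect homogeneity and impersistence assumptions. Outcome growth is

$$\Delta Y_i=\mu_i+\epsilon_i,\qquad \mu_i=b_{J_{i1}}(X_i)-a_{J_{i0}}(X_i).\tag{1}$$

For a given $j\neq0$, the target is the in-sample time-1 mover average treatment effect (MATE),

$$\theta=\frac1N\sum_{\text{movers }i}\big(b_j(X_i)-b_0(X_i)\big).$$

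Fix $s>0$ and let $m=\lceil s\rceil-1$. Write $[f]_s$ for the largest Hölder constant, with exponent $s-m$, among the order-$m$ partial derivatives of $f$. Let $\|f\|_s$ be $[f]_s$ plus the largest supremum norm among the partial derivatives of order $0,\dots,m$.

**Assumption SH** (*Smooth heterogeneity*): $\|a_k\|_s\le1$ and $\|b_k\|_s\le1$ for every $k$.

**Assumption DM** (*Diffuse mobility*): The movers' triples $(J_{i0},J_{i1},X_i)$ are i.i.d. with a density $p$ satisfying $\kappa^{-1}\le J(J-1)\,p(k,k',x)\le\kappa$ for all $k\ne k'$ and all $x$.

Assumption DM gives every route full covariate overlap, so the population is as well connected as one could hope. The minimax error at a design is

$$R(\mathcal D)=\inf_{\hat\theta}\ \sup_{(a,b)\text{ satisfying SH}}E\big[\,|\hat\theta-\theta|\ \big|\ \mathcal D\,\big].$$

I call an estimator *consistent* if its worst-case conditional error tends to zero in probability. Outcome levels do not affect the lower bounds below, since one may take $\alpha_i=-a_{J_{i0}}(X_i)$.

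Conditioning on the design is a substantive choice. It asks for a guarantee that holds at the realized covariate imbalance, without help from a model of who moves where. A researcher who knew that routes were uniformly randomized could obtain an unconditional guarantee for any $n\to\infty$, and nothing below rules that out. The conditional criterion is natural when the $J(J-1)$ route propensity scores are unknown and most routes are never observed.

Throughout, $J\le N\le J^A$ for a fixed $A$, and $J$ is sufficiently large. Positive constants $c$ and $C$ depend only on $(d,s,\kappa,A)$ unless noted, and may change from line to line.

### 2.2 Short Chains

Consider Hull's estimator along a chain of at most $\ell$ links. Suppose its inverse propensity weights are normalized to sum to one within each route, and the two directions of each link are combined convexly. However the propensity scores are estimated from the design, the estimator has the form

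$$\hat\theta=\sum_i w_i(\mathcal D)\,\Delta Y_i,\qquad \sum_{\text{movers }i}|w_i|\le\ell.\tag{2}$$

So does any convex combination of such estimators with design-based weights.

**Proposition 1:** Suppose Assumption DM holds, and fix an integer $\ell\ge1$ and $\delta>0$. With probability at least $1-\delta$, every estimator of the form (2) has worst-case conditional bias under Assumption SH of at least

$$c\,\min\big\{1,\ (J^{1/\ell}/n)^{s/d}\big\},$$

where $c$ also depends on $\ell$ and $\delta$.

Direct comparisons thus need $N\gg J^2$, two-link chains need $N\gg J^{3/2}$, and chains of any bounded length need polynomially many movers per treatment. I next ask what is possible with no restriction on the estimator.

## 3 Bounding the Error of Any Estimator

Define

$$q=\min(s,2),\qquad L=(\log J)^{d/q},\qquad r=\min\big\{1,\ n^{-1/2}+(L/n)^{s/d}\big\}.$$

### 3.1 A Lower Bound

**Proposition 2:** Suppose Assumption DM holds. With probability tending to one as $J\to\infty$:

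(i) there are functions $a_k=b_k$ satisfying Assumption SH such that $\mu_i=0$ for every mover and every stayer, yet $\theta\ge c\min\{1,(L/n)^{s/d}\}$;

(ii) $R(\mathcal D)\ge c\,r$.

In words, when $n\le L$ a world with no treatment effects generates exactly the same data as a world whose MATE is bounded away from zero. The second world satisfies all of the identifying assumptions, and its effects do not even vary over time. Neither additional stayers, a specification test, nor noiseless outcomes would separate the two.

The construction first raises the outcome function of treatment $j$. The change would show up in each mover to or from $j$, so it is hidden by a smooth bump at that mover's other treatment, centered on her covariates. Each bump disturbs further movers, who are hidden by smaller bumps. The cascade is controlled by first-passage percolation, with a cost of $|x-x'|^q$ for passing between movers with covariates $x$ and $x'$. It dies out before reaching treatment $0$ or running into itself. A smooth bump can fall quadratically from its peak however many derivatives it has, which is why $q$ stops at two.

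### 3.2 Attaining the Bound

Following Donoho (1994) and Armstrong and Kolesár (2021), let $\hat\theta^*=\sum_iw_i^*\Delta Y_i$, where $w^*$ minimizes

$$\sup_{(a,b)\text{ satisfying SH}}\Big|\sum_iw_i\mu_i-\theta\Big|+\Big(\sum_iw_i^2\Big)^{1/2}\tag{3}$$

over weights on movers. This convex program uses neither stayers nor propensity scores. Its value $R^*(\mathcal D)$ bounds the worst-case conditional error of $\hat\theta^*$, so $R\le R^*$.

**Proposition 3:** Under Assumption DM, $E[R^*(\mathcal D)]\le C\,r$.

**Corollary to Propositions 2 and 3:** Under Assumption DM, with $J\le N\le J^A$ and $J\to\infty$, the conditional minimax error over the class in Assumption SH is of exact order $r$ in probability. A consistent estimator exists if and only if

$$\frac{N}{J(\log J)^{d/\min(s,2)}}\to\infty.$$

For intuition, note that a chain entering a treatment through one mover has only a few ways to leave through a mover whose covariates lie within $h=n^{-1/d}$. Well-matched chains therefore need about $\log J$ links to spread over $J$ treatments. For $s\le2$ each link costs $h^s$ in bias. For $s>2$, positive weights can cancel the linear part of the mismatch but not the quadratic part, while negative weights compound along the chain. The covariates effectively follow a random walk, and the relevant matching distance becomes $h\sqrt{\log J}$.

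When $d>q$, which includes every $s$ once $d\ge3$, the threshold exceeds the order $\log J$ movers per treatment that connect the sample network. There is then a range of sample sizes in which every pair of treatments is linked but a given MATE cannot be consistently estimated.

### 3.3 Concentrated Mobility

One might expect Assumption DM to describe the most favorable network. It does not. Give each treatment $k$ an origin *site* $(k,0)$ and a destination site $(k,1)$, so that routes are edges of a bipartite graph on $2J$ sites.

**Assumption CM** (*Concentrated mobility*): The available routes form a $\nu$-regular bipartite graph whose lazy random walk has spectral gap at least $g>0$. Movers are i.i.d., with $\kappa^{-1}\le\nu J\,p(k,k',x)\le\kappa$ on these routes and $p=0$ elsewhere.

Such graphs exist with fixed $\nu$ and $g$ for infinitely many $J$, for example as double covers of non-bipartite Ramanujan graphs (see Hoory et al., 2006).

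**Proposition 4:** Under Assumption CM, with $C$ also depending on $\nu$ and $g$,

$$E[R^*(\mathcal D)]\le C\Big(n^{-1/2}+\log J\,\big((\log n)^2/n\big)^{s/d}\Big).$$

Suppose $s>2$ and $n$ is of order $(\log J)^{\beta}$ with $d/s<\beta<d/2$. Then $\hat\theta^*$ is consistent under Assumption CM, while no estimator is consistent under Assumption DM. The proof follows Hull's strategy of adjusting each route separately. A well-traveled route can be returned to the target covariate distribution by itself, so negative weights do not compound from one link to the next.

## 4 Conclusions

Under diffuse mobility and smooth heterogeneity, and conditional on the design, short chains require a power of $J$ movers per treatment. Optimal weights lower the requirement to $(\log J)^{d/\min(s,2)}$, and no further reduction is possible. Once two derivatives are assumed, a researcher below this threshold cannot restore consistency by raising the order of smoothness. She needs something else, such as fewer covariates, parametric restrictions, more concentrated mobility, or a model of who moves where.

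## References

Abadie, A. and G. Imbens (2006): "Large Sample Properties of Matching Estimators for Average Treatment Effects," *Econometrica*, 74, 235–267.

Abowd, J., F. Kramarz, and D. Margolis (1999): "High Wage Workers and High Wage Firms," *Econometrica*, 67, 251–333.

Araya, E., E. Karlé, and H. Tyagi (2022): "Dynamic Ranking and Translation Synchronization," arXiv:2207.01455.

Armstrong, T. and M. Kolesár (2021): "Finite-Sample Optimal Estimation and Inference on Average Treatment Effects Under Unconfoundedness," *Econometrica*, 89, 1141–1177.

Cytrynbaum, M. (2026): "The Limits of Experimental Design: Covariate Balance Beyond Low Dimension," arXiv:2608.18057.

Donoho, D. (1994): "Statistical Estimation and Optimal Recovery," *Annals of Statistics*, 22, 238–270.

Holzmann, H. and A. Meister (2024): "Multivariate Root-n-Consistent Smoothing Parameter Free Matching Estimators and Estimators of Inverse Density Weighted Expectations," arXiv:2407.08494.

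Hoory, S., N. Linial, and A. Wigderson (2006): "Expander Graphs and Their Applications," *Bulletin of the American Mathematical Society*, 43, 439–561.

Huang, X., T. Lamadon, M. Mogstad, A. Shaikh, and D. Wilhelm (2026): "Do Firm Effects Add Up?" arXiv:2611.35915.

Hull, P. (2018): "Estimating Treatment Effects in Mover Designs," arXiv:1804.06721.

Jochmans, K. and M. Weidner (2019): "Fixed-Effect Regressions on Network Data," *Econometrica*, 87, 1543–1560.

Kelner, J. and P. Maymounkov (2011): "Electric Routing and Concurrent Flow Cutting," *Theoretical Computer Science*, 412, 4123–4135.

Kingman, J. (1975): "The First Birth Problem for an Age-Dependent Branching Process," *Annals of Probability*, 3, 790–801.

Kline, P. (2024): "Firm Wage Effects," ROCKWOOL Foundation Berlin Discussion Paper 29/24.

Kline, P., R. Saggio, and M. Sølvsten (2020): "Leave-Out Estimation of Variance Components," *Econometrica*, 88, 1859–1898.

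Kramer, P., E. Kennedy, and I. Opper (2026): "Causal Inference with High-Dimensional Treatments," arXiv:2602.21423.

Kwon, S. and M. Pecenco (2026): "AKM When Mobility May Be Endogenous," arXiv:2612.39980.

Strohmer, T. and R. Vershynin (2009): "A Randomized Kaczmarz Algorithm with Exponential Convergence," *Journal of Fourier Analysis and Applications*, 15, 262–278.

## Appendix

For $H$ the reciprocal of an integer, partition $[0,1]^d$ into cubic *cells* $Q$ of side $H$. Let $T_Q$ translate and rescale $Q$ onto the unit cube, and let $F_N(Q)$ be the share of movers in $Q$. A mover *joins* her two treatments, regardless of direction.

### Preliminaries for Propositions 1 and 2

Given $\Lambda\ge1$, set $1/H=\lceil(2\kappa n/\Lambda)^{1/d}\rceil$. Then

$$H^s\ge c\min\{1,(\Lambda/n)^{s/d}\},\qquad NH^d\ge1.\tag{4}$$

Within a cell, write $x_i=T_QX_i$. By Assumption DM, the expected number of movers joining a given pair of treatments with $x_i\in dx$ is at most $\Lambda\,dx/(J-1)$. By independence, these bounds multiply for tuples of distinct movers.

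Each proof will declare some cells *good*. For each good cell it will supply functions $f_k^Q$ on the unit cube with $\|f^Q_k\|_s\le C$, $f_j^Q\equiv1$ and $f_0^Q\equiv0$. Put $f_k^Q\equiv0$ in the other cells.

Fix $\eta\in(0,1/3)$ and a smooth $\chi$ with values in $[0,1]$, compactly supported in the open unit cube and equal to one on a set of volume at least $1-\eta/\kappa$. Define

$$a_k(x)=b_k(x)=c_1H^s\chi(T_Qx)f_k^Q(T_Qx)\quad\text{for }x\in Q.\tag{5}$$

All derivatives vanish near cell boundaries, and rescaling multiplies $[\cdot]_s$ by $H^{-s}$. Assumption SH therefore holds for a small constant $c_1$ depending on $\chi$. Every stayer has $\mu_i=0$.

**Lemma 1:** If each cell is good with probability at least $1-\pi$, then (5) gives $\theta\ge(1-3\eta)c_1H^s$ except with probability at most $1/(N\eta^2)+2\kappa\sqrt\pi/\eta$.

*Proof.* We have $\theta/(c_1H^s)\ge N^{-1}\sum_i\chi(x_i)-\sum_{Q\text{ not good}}F_N(Q)$. The movers' covariate density is at most $\kappa$, so the first term has mean at least $1-\eta$ and variance at most $1/N$. Also $E[F_N(Q)^2]\le\kappa^2H^{2d}+\kappa H^d/N\le2\kappa^2H^{2d}$. By Cauchy–Schwarz, the second term has mean at most $2\kappa\sqrt\pi$. Apply Chebyshev's and Markov's inequalities. $\square$

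### Proof of Proposition 1

Take $\Lambda=\varepsilon J^{1/\ell}$ and $\eta=1/(6\ell+6)$. Let $\operatorname{dist}_Q$ be distance in the graph on treatments whose edges are the movers in $Q$. Call $Q$ good if $\operatorname{dist}_Q(j,0)>\ell$. The expected number of $t$-edge paths from $j$ to $0$ is at most $\Lambda^t/(J-1)$, so we may take $\pi=2\ell\varepsilon^\ell$. Choose $\varepsilon$ small enough that the exceptional probability in Lemma 1 is below $\delta$ for large $J$.

In good cells use the constant functions

$$f_k^Q=\big(1-\operatorname{dist}_Q(j,k)/(\ell+1)\big)_+.$$

Every mover then has $|\mu_i|\le c_1H^s/(\ell+1)$. An estimator of the form (2) thus has conditional mean at most $c_1H^s\ell/(\ell+1)$. By Lemma 1 its bias is at least $c_1H^s/(2\ell+2)$ in magnitude, and (4) completes the proof. $\square$

### Proof of Proposition 2

Let $I=\int_{\mathbb R^d}e^{-|y|^q}dy$, $\lambda=(\log J)/4$ and $\Lambda=\lambda^{d/q}/(2I)$. Then $\Lambda$ is a constant multiple of $L$, and

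$$\Lambda\int_{\mathbb R^d} e^{-\lambda|y|^q}dy=\tfrac12.\tag{6}$$

Fix a cell. A *trail* of length $t\ge0$ is a sequence of distinct movers $i_1,\dots,i_t$ in the cell, together with treatments $v_0=j,v_1,\dots,v_t$, such that $i_u$ joins $v_{u-1}$ and $v_u$. Its *cost* is $\sum_{u=2}^t|x_{i_u}-x_{i_{u-1}}|^q$. It is *cheap* if its cost is below one, in which case so are its prefixes. Call the cell good if no cheap trail ends at $0$ and no two distinct cheap trails, counting the empty one, end at the same treatment.

*Step 1: cells are good with high probability.* I use the exponential first-moment bound familiar from branching processes (Kingman, 1975): $\mathbf 1[\text{cheap}]\le e^{\lambda(1-\text{cost})}$. By (6), the expected number of cheap trails of length $t\geq1$ ending at $0$ is at most $e^\lambda\Lambda2^{1-t}/(J-1)$. These bounds sum to $2\Lambda e^\lambda/(J-1)$.

Next, if two distinct cheap trails have the same endpoint, choose such a pair of least total length. Let $t$ be the length of their longest common prefix. They share no mover beyond that prefix. To see this, suppose one mover appears at positions $u>t$ and $u'>t$, which cannot both equal $t+1$. The first trail's prefix of length $u-1$ then ends at the same treatment as the second's prefix of length $u'-1$ or $u'$. These two prefixes are distinct and have smaller total length, a contradiction.

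The pair therefore consists of a stem of length $t\ge0$ and branches of lengths $t_1\ge1$ and $t_2\ge0$, made of distinct movers. The common endpoint leaves at most $(J-1)^{t+t_1+t_2-1}$ choices of treatments. Apply the exponential bound to both trails, keep one copy of the stem's cost, and integrate the covariates from the ends inward. Each mover with a predecessor contributes at most $1/2$ by (6). At most two movers have no predecessor, and each contributes $\Lambda$. The expected number of such pairs is at most

$$\frac{e^{2\lambda}(2\Lambda)^2}{J-1}\sum_{t,t_1,t_2}2^{-(t+t_1+t_2)}=\frac{16\Lambda^2e^{2\lambda}}{J-1}.$$

We may thus take $\pi=18\Lambda^2\sqrt J/(J-1)$, which tends to zero.

*Step 2: the bumps.* Let $\Phi(y)=(1-|y|^q)_+^{m+2}$. Then $\|\Phi\|_s<\infty$ on $\mathbb R^d$. Indeed $t\mapsto(1-t)_+^{m+2}$ has $m+1$ continuous derivatives, and $|y|^q$ is a polynomial if $s\ge2$ and is locally Hölder of order $s$ if $s<2$.

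In a good cell set $f_j\equiv1$, and set $f_k\equiv0$ if no cheap trail ends at $k$. In particular $f_0\equiv0$. Any other treatment $k$ ends a unique cheap trail. Let $x$ be the covariates of its last mover and $k^-$ the preceding treatment. Define, by induction on length,

$$\rho_k=f_{k^-}(x)^{1/s},\qquad f_k(y)=\rho_k^s\,\Phi\big((y-x)/\rho_k\big),$$

with $f_k\equiv0$ if $\rho_k=0$. Then $f_k(x)=f_{k^-}(x)$. Since $\rho_k\le1$, we have $\|f_k\|_s\le\|\Phi\|_s$.

Because $(m+2)q/s\ge1$, for $|y-x|<\rho_k$ we have

$$f_k(y)^{q/s}=\rho_k^q\big(1-|y-x|^q/\rho_k^q\big)^{(m+2)q/s}\le\rho_k^q-|y-x|^q.$$

Induction on length now gives

$$\rho_k^q\le1-(\text{cost of the cheap trail ending at }k).\tag{7}$$

*Step 3: no mover reveals the bumps.* Let mover $i$ in the cell join $k$ and $k'$. I claim $f_k(x_i)=f_{k'}(x_i)$. If both are zero there is nothing to show, so suppose $f_k(x_i)\ne0$. Let $\gamma$ be the cheap trail ending at $k$. If $i$ is the last mover of $\gamma$, equality holds by construction.

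Otherwise $i$ is not in $\gamma$, because the prefixes of $\gamma$ end at distinct treatments and so only its last mover touches $k$. Appending $i$ to $\gamma$ gives a trail ending at $k'$. This trail is cheap: it has zero cost if $\gamma$ is empty, and otherwise $|x_i-x|<\rho_k$ and (7) applies. Equality again holds by construction.

The functions (5) therefore give $\mu_i=0$ for everyone. Lemma 1 with $\eta=1/6$, together with (4), proves (i). These functions and their negatives generate the same data, so $R\ge c\min\{1,(L/n)^{s/d}\}$. This proves (ii) when $n\le L$.

*Step 4: sampling error.* Suppose $n>L$. By Chebyshev's inequality, at most $4\kappa n$ movers touch $j$ with probability tending to one. Compare $a_j=b_j\equiv t$ with $a_j=b_j\equiv-t$, where $t=(16\kappa n)^{-1/2}$ and all other functions vanish. The Kullback–Leibler divergence is at most $1/2$, so by Pinsker's inequality the total variation distance is at most $1/2$. The two-point bound gives $R\ge t/2$, which completes (ii). $\square$

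### Proof of Proposition 3

Let $D$ be the dimension of the space of polynomials of degree at most $m$. A *stencil* for $x$ is a finite set of coefficients $\omega(\xi)$ with $\sum_\xi\omega(\xi)f(\xi)=f(x)$ for every such polynomial $f$. Polynomial reproduction is a standard device; see Holzmann and Meister (2024) for its use in matching. Every stencil has $\|\omega\|_1\ge1$, and by Taylor's theorem

$$\Big|f(x)-\sum_\xi\omega(\xi)f(\xi)\Big|\le C[f]_s\operatorname{err}(\omega),\qquad\operatorname{err}(\omega)=\sum_\xi|\omega(\xi)||\xi-x|^s.\tag{8}$$

Let $I_0=[2/5,3/5]^d$ and $I_1=[1/5,4/5]^d$.

**Lemma 2:** There are constants $K$ and $C_0$ with the following property. Let $\Lambda\ge C$, fix $x\in[0,1]^d$, and draw $G=\lceil\Lambda/8\rceil$ independent uniform points in the cube. Outside a failure event of probability at most $Ce^{-c\Lambda}$, the points support these stencils for $x$:

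(a) a *spread* stencil in $I_0$, with $\|\omega\|_1\le C_0$ and $\max|\omega|\le C/\Lambda$;

(b) a *wide* stencil on at most $K$ points of $I_0$, with $\|\omega\|_1\le C_0$ and $\max|\omega|\le1/2$;

(c) if $x\in I_1$, a *narrow* stencil $\omega=\omega'+\omega''$ on at most $K$ points, with $\max|\omega|\le1/2$. Here $\omega'$ is a probability vector with mean $x$, supported within distance $\rho\le1$ of $x$. Moreover $\|\omega''\|_1\le C\rho^2$, $\operatorname{err}(\omega)\le C\rho^q$, and $E[\rho^q\mathbf 1[\text{no failure}]]\le C\Lambda^{-q/d}$.

*Proof.* Choose $D$ interior points of $I_0$ at which degree-$m$ interpolation is unique. By continuity, they have disjoint cubic neighborhoods in $I_0$ such that any selection of one point from each has Lagrange polynomials $l_1,\dots,l_D$ with uniformly bounded coefficients. Each selection gives a stencil $(l_t(x))_t$ of norm at most $C_0$. By Chernoff's bound, every neighborhood holds at least $c\Lambda$ points outside an event of probability $Ce^{-c\Lambda}$. Averaging over $\lceil c\Lambda\rceil$ disjoint selections gives (a). Averaging over $\lceil2C_0\rceil$ gives (b).

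For (c), let $\rho$ be the least radius at which each of the $2^d$ orthants of the ball around $x$ holds four points. Then $\Pr(\rho>t)\le Ce^{-c\Lambda t^d}$ for $t\le1/5$. Add the event $\rho>\rho_0$ to the failure event, for a small constant $\rho_0\le1/5$. Integrating the tail gives the moment bound.

A set with one point in each orthant has $x$ in its convex hull, since no hyperplane can strictly separate it from $x$. Averaging four such representations on disjoint points gives $\omega'\le1/4$. On one selection from the $D$ neighborhoods, put $\omega''_t=l_t(x)-\sum_\xi\omega'(\xi)l_t(\xi)$. Then $\omega'+\omega''$ is a stencil. Since $\omega'$ has mean $x$, we have $\omega''=0$ if $s\le2$, and $\|\omega''\|_1\le C\rho^2\le1/4$ in general. The bound on $\operatorname{err}(\omega)$ follows. $\square$

Use the sites of Section 3.3, and write $f_{(k,0)}=a_k$ and $f_{(k,1)}=b_k$. Let $[f]=\max_v[f_v]_s$ and $|f|_\infty=\max_v\sup|f_v|$.

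**Lemma 3:** Let $L\le\Lambda\le\sqrt J$. Suppose the movers' covariates on the $J(J-1)$ routes form independent Poisson processes on the unit cube, each of intensity $2\Lambda/(J-1)$. For any $z$ in the cube there are weights $w_i$ and nonnegative variables $B,B'$, depending only on the design and auxiliary randomization, such that for all $f$

$$\Big|\sum_iw_i\mu_i-\big(b_j(z)-b_0(z)\big)\Big|\le B[f]+B'|f|_\infty,$$

and $E[B]\le C$, $E[B']\le Ce^{-c\Lambda}$, $E[\sum_iw_i^2]\le C/\Lambda$.

*Proof.* Split the movers into two independent halves of intensity $\Lambda/(J-1)$. The first half disperses the target over many sites, and the second cancels what remains.

*Step 1: dispersal.* A *task* $(v,x,W,P)$ stands for the term $Wf_v(x)$ and carries a budget $P>0$. Generation zero consists of the roots $((j,1),z,1,1)$ and $((0,1),z,-1,1)$. A site is *used* once it has received a task. A task is *terminal* if $P\le\tau=32K/J$. Process the other tasks one at a time, generation by generation, as follows.

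Inspect the first-half movers between $v$ and unused sites. Choose at random $G$ unused sites joined to $v$, and one such mover for each. From their covariates build a stencil for $x$. Use a spread stencil for a root. For other tasks use a narrow stencil if $x\in I_1$ and a wide one otherwise. The task *fails* if there are fewer than $G$ such sites or the failure event of Lemma 2 occurs.

Otherwise the task *splits*. For each support point $\xi$, belonging to a mover $i$ who joins $v$ to $v'$, create the child

$$\big(v',\ \xi,\ W\omega(\xi),\ P|\omega(\xi)|/\|\omega\|_1\big).$$

Set $w_i=W\omega(\xi)$ if $v$ is a destination site and $w_i=-W\omega(\xi)$ if not. Then $W\omega(\xi)f_v(\xi)=w_i\mu_i+W\omega(\xi)f_{v'}(\xi)$. Applying (8) at every split gives

$$\Big|b_j(z)-b_0(z)-\sum_iw_i\mu_i-\sum_{\rm terminal}Wf_v(x)\Big|\le C[f]\sum_{\rm split}|W|\operatorname{err}(\omega)+|f|_\infty\sum_{\rm failed}|W|.\tag{9}$$

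The children's budgets sum to their parent's, and each is at most half of it. All tasks therefore lie in generations at most $\log_2J$. Among tasks with budgets in $(2^t\tau,2^{t+1}\tau]$, none is an ancestor of another, so their total budget is at most $2$. Summing over $t\ge0$, at most $4/\tau$ tasks are processed. Hence at most $2+2G+4K/\tau\le J/4$ sites are ever used.

Each site receives at most one task. When that task is processed, the routes from its site to unused sites have therefore never been inspected. There are at least $J/2$ of them, and each independently has a mover with probability at least $\Lambda/(2J)$. Given the past, fewer than $G$ sites are available with probability at most $e^{-c\Lambda}$. Otherwise the chosen covariates are independent and uniform, so Lemma 2 applies.

*Step 2: the weights stay bounded.* Let $Z=|W|/P$. This is the product of the norms $\|\omega\|_1$ over a task's ancestors, so $Z\ge1$. Take a smooth $\psi$ with values in $[1,C_0^2+1]$, equal to $1$ on $I_0$ and to $C_0^2+1$ outside $I_1$. Define a task's *score* as $S=PZ^2\psi(x)$. Its children's scores sum to

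$$PZ^2\,\|\omega\|_1\sum_\xi|\omega(\xi)|\psi(\xi).$$

For a wide stencil this is at most $PZ^2C_0^2=S-PZ^2$. For a narrow stencil, a second-order expansion of $\psi$ bounds it by $PZ^2(1+C\rho^2)(\psi(x)+C\rho^2)$, because $\omega'$ has mean $x$. Now $\rho^2\le\rho^q$, and the hypothesis $\Lambda\ge L$ gives $\Lambda^{-q/d}\le1/\log J$. The conditional expectation in the narrow case is thus at most $(1+C/\log J)S$. A failed task has no children.

Let $U_t$ be the expected total score of generation $t$ and of all earlier terminal tasks. Let $V_t$ be the expected sum of $PZ^2$ over the non-terminal tasks of generation $t$ with $x\notin I_1$. Then

$$U_1\le2C_0^2,\qquad U_{t+1}\le(1+C/\log J)\,U_t-V_t\quad(t\ge1).$$

Over at most $\log_2J$ generations, this gives $U_t\le C$ and $\sum_tV_t\le C$.

Note that $|W|\le PZ^2\le S$ and $W^2\le PS$. Narrow stencils have expected error at most $C/\log J$, and the others have error at most $C$. Budgets in generation $t\ge1$ are at most $C2^{-t}/\Lambda$. Therefore

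$$\begin{aligned}
&E\sum_{\rm split}|W|\operatorname{err}(\omega)\le C+C\sum_t\Big(\frac{U_t}{\log J}+V_t\Big)\le C,\\
&E\sum_{\rm failed}|W|\le C(\log J)e^{-c\Lambda}\le Ce^{-c\Lambda/2},\\
&E\sum_{\rm terminal}|W|\le C,\qquad E\sum_{\rm terminal}W^2\le\frac CJ,\qquad E\sum_iw_i^2\le\frac C\Lambda.
\end{aligned}\tag{10}$$

*Step 3: cancellation.* Let $u(x)\in\mathbb R^D$ be an orthonormal basis of the polynomials of degree at most $m$ in $L^2([0,1]^d)$. Let $\delta_v$ be the coordinate vectors of $\mathbb R^{2J}$, and put

$$y=\sum_{\rm terminal}W\,\delta_v\otimes u(x).$$

Terminal tasks occupy distinct sites, so $E|y|^2\le C/J$ by (10).

Let $y_0$ be the projection of $y$ on the subspace $\mathcal S$ of vectors whose $2J$ blocks sum to zero. Splitting preserves $\sum Wu(x)$, which starts at zero. The blocks of $y$ therefore sum to $-\sum_{\rm failed}Wu(x)$, and

$$|y-y_0|\le CJ^{-1/2}\sum_{\rm failed}|W|.$$

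List the second-half movers in random order. They are $T\sim\text{Poisson}(J\Lambda)$ independent uniform draws of a route $(k,k')$ and covariates $x$. To the $t$th, associate $\zeta_t=(\delta_{(k',1)}-\delta_{(k,0)})\otimes u(x)\in\mathcal S$. Then $E[\zeta_t\zeta_t']=\mathcal L\otimes I_D/(J(J-1))$, where $\mathcal L$ is the Laplacian of the complete bipartite graph with a perfect matching removed. Its eigenvalues are $0$ (once), $J-2$, $J$ and $2J-2$. On $\mathcal S$, the eigenvalues of $E[\zeta_t\zeta_t']$ thus lie in $[1/(2J),2/J]$.

Now run a randomized Kaczmarz iteration (Strohmer and Vershynin, 2009). With $\sigma=1/(2\sup|u|^2)$, set

$$w_t=\sigma\langle\zeta_t,y_{t-1}\rangle,\qquad y_t=y_{t-1}-w_t\zeta_t.$$

Since $\sigma|\zeta_t|^2\le1$, we have $|y_t|^2\le|y_{t-1}|^2-w_t^2/\sigma$. Conditional on the first half, it follows that

$$E|y_t|^2\le\Big(1-\frac{\sigma}{2J}\Big)^t|y|^2,\qquad E|w_t|\le\sigma\sqrt{2/J}\,\Big(1-\frac\sigma{2J}\Big)^{(t-1)/2}|y|.$$

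Summing over $t$ and averaging over $T$ and the first half,

$$E\sum_tw_t^2\le\sigma E|y|^2\le\frac CJ,\qquad E\sum_t|w_t|\le C\sqrt J\,E|y|\le C,\qquad E|y_T|^2\le\frac CJe^{-\sigma\Lambda/2}.\tag{11}$$

Let $\beta$ stack the vectors $\beta_v=\int f_vu$. Then $|\beta|\le\sqrt{2J}\,|f|_\infty$. Also $\sup|f_v-\beta_v'u|\le C[f]$, since the projection reproduces Taylor polynomials and is bounded in supremum norm. Take the inner product of $\beta$ with $y=\sum_tw_t\zeta_t+y_T+(y-y_0)$ to obtain

$$\Big|\sum_{\rm terminal}Wf_v(x)-\sum_tw_t\mu_t\Big|\le C[f]\Big(\sum_{\rm terminal}|W|+\sum_t|w_t|\Big)+C|f|_\infty\Big(\sqrt J|y_T|+\sum_{\rm failed}|W|\Big).$$

Combining this with (9), (10) and (11) proves the lemma. $\square$

*Completing the proof of Proposition 3.* Let $\Lambda_*=\max\{L,(\log n)^2\}$. If $n<4\kappa\Lambda_*$ then $r\ge c$, and zero weights give $R^*\le2$. Otherwise set $1/H=\lfloor(n/(4\kappa\Lambda_*))^{1/d}\rfloor$ and $\Lambda=nH^d/(4\kappa)$. Then $\Lambda_*\le\Lambda\le2^d\Lambda_*\le\sqrt J$.

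By Assumption DM, $p$ is a mixture that gives weight $1/\kappa$ to the uniform density. Extend the sample's uniform draws to an infinite i.i.d. sequence, and keep an initial segment of independent $\text{Poisson}(N/(2\kappa))$ length. The result is a Poisson process that satisfies the hypothesis of Lemma 3 in every rescaled cell. Let $\mathcal E$ be the event that this process is contained in the sample and that $F_N(Q)\le2\kappa H^d$ for every $Q$. Chernoff's bound and a union bound over at most $n$ cells give $\Pr(\mathcal E^c)\le Ce^{-cJ}$.

Fix interpolation points $z_1,\dots,z_D$ with Lagrange polynomials $l_t$. Interpolating within each cell gives

$$\theta=\sum_{Q,t}\lambda_{Qt}\,(b_j-b_0)(T_Q^{-1}z_t)+O(H^s),\qquad\lambda_{Qt}=\frac1N\sum_{\text{movers }i\text{ in }Q}l_t(T_QX_i).\tag{12}$$

On $\mathcal E$ we have $|\lambda_{Qt}|\le CH^d$. Let $w^{Qt}$ be the weights of Lemma 3 for cell $Q$ and point $z_t$. Use $w=\sum_{Q,t}\lambda_{Qt}w^{Qt}$ on $\mathcal E$ and $w=0$ otherwise. For every value of the auxiliary randomization, these weights are feasible in (3).

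The rescaled functions have $[f]\le H^s$ and $|f|_\infty\le1$. Different cells use different movers, so $E\sum_iw_i^2\le CH^{2d}H^{-d}/\Lambda\le C/n$. Hence

$$E[R^*]\le C\big(H^s+e^{-c\Lambda}+e^{-cJ}+n^{-1/2}\big).$$

Both exponential terms are at most $Cn^{-1/2}$, and $H^s\le C(\Lambda_*/n)^{s/d}$. If $s>d/2$, then $((\log n)^2/n)^{s/d}\le Cn^{-1/2}$. If $s\le d/2$, then $d/q\ge2$ and $(\log n)^2\le A^2L$. In either case, since also $R^*\le2$, we obtain $E[R^*]\le Cr$. The corollary follows because $r\to0$ if and only if $n/L\to\infty$. $\square$

### Proof of Proposition 4

I route the comparison along an electrical flow; logarithmic bounds on the total weight of such flows in expanders appear in Kelner and Maymounkov (2011). Let $\Pi$ be the lazy walk matrix, $e=\delta_{(j,1)}-\delta_{(0,1)}$, and $U=\sum_{t\ge0}\Pi^te$. We have

$$\|\Pi^te\|_2\le\sqrt2(1-g)^t,\qquad\|\Pi^te\|_1\le\min\{2,\ 2\sqrt J(1-g)^t\}.$$

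Thus $\|U\|_2\le C$ and $\|U\|_1\le C\log J$. For each route put $\phi_{kk'}=(U_{(k',1)}-U_{(k,0)})/(2\nu)$. Since $U-\Pi U=e$,

$$\sum_{\rm routes}\phi_{kk'}(b_{k'}-a_k)=b_j-b_0,\qquad\sum|\phi_{kk'}|\le C\log J,\qquad\sum\phi_{kk'}^2\le C.$$

For $n$ below a constant the claim is trivial. Otherwise choose $H$ so that $\Lambda=nH^d/(2\kappa\nu)$ lies between $(\log n)^2$ and $2^d(\log n)^2$. Form the Poisson subsample and the event $\mathcal E$ as before. Each route then has a $\text{Poisson}(\Lambda)$ number of uniform points in each cell.

On $\mathcal E$, estimate the average of $b_{k'}-a_k$ over all movers' covariates from route $(k,k')$ alone. To do so, expand it as in (12) and apply a spread stencil at each $z_t$. Use zero weights wherever a cell has fewer than $G$ points or Lemma 2 fails. By (8), the expected worst-case bias is at most $C(H^s+e^{-c\Lambda})\le CH^s$. The squared weights sum to at most $CH^d/\Lambda\le C/n$.

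Combine these estimates with coefficients $\phi_{kk'}$, and use zero weights off $\mathcal E$. Different routes use different movers, so $E[R^*]\le C(H^s\log J+n^{-1/2})$, as claimed. $\square$
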